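# When Is There a Subquadratic Free Lunch for Sparse Precision Matrix Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard estimators of a sparse \(d\times d\) precision matrix, including those built on SQRT-Lasso, examine every pair of variables. We ask whether this quadratic cost can be avoided without losing statistical accuracy. We consider \(n\le d^{1/4}\) Gaussian observations, with \(n/\log d\) large. The precision matrix has known constant bounds on its eigenvalues and at most \(s\le(n/\log d)^{1/2-\gamma}\) nonzero entries per column. Using fast matrix multiplication, we attain the spectral norm rate \(s\sqrt{\log d/n}\) up to a factor \((n/\log d)^\eta\) in time \(d^{2-\eta/4+o(1)}\), for every fixed \(0<\eta<\gamma/2\). We also attain this rate up to a constant in time \(d^{2+o(1)}/s^{\min\{1/2,2\gamma\}}\). Subquadratic computation is therefore statistically free when \(s\) grows polynomially with \(d\). Both guarantees tolerate perturbations of the covariance of size \(n^{-1/2}\) in an entrywise norm. For estimators with this tolerance, and for \(\log n\gg\sqrt{\log d}\), we prove a converse under the Orthogonal Vectors Conjecture: if \(2\le s=d^{o(1)}\), then coming within a factor \(n^{o(1)}\) of the rate requires time \(d^{2-o(1)}\).

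## 1 Introduction

Given a matrix \(X\in\mathbb R^{n\times d}\) whose rows are independent draws from \(N(0,\Sigma)\), we want to estimate \(\Theta=\Sigma^{-1}\). We assume that the eigenvalues of \(\Theta\) lie between two positive constants, and that each column has at most \(s\) nonzero entries. The benchmark for the spectral norm error is

\[
\delta=s\sqrt{\log d/n}. \tag{1.1}
\]

This is the minimax rate when \(d\) is polynomially larger than \(n\) and \(s=o(\sqrt n/\log^{3/2}d)\) (Cai et al., 2016). Liu and Wang (2017) attain it by solving one SQRT-Lasso problem per variable.

Li et al. (2016) asked whether the statistical advantages of SQRT-Lasso carry a computational price. They analyzed a pathwise first order method whose later stages have sparse iterates and converge linearly, and they applied it to all \(d\) regressions. Their analysis controls the number of iterations, but a single iteration over all columns still computes \(d^2\) inner products. The input has only \(nd\) entries, and the answer has only \(sd\).

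Avoiding the quadratic cost is difficult even for a graph with one edge, which is the light bulb problem of finding one correlated pair. Valiant (2015) and Karppa et al. (2018) solve that problem in subquadratic time when large and typical correlations are well separated. Bresler (2015) noted its connection with graphical models. Pensia (2024) and Iakovidis and Pensia (2026) use correlation detection for robust sparse estimation and sparse PCA. For precision matrices, listing large correlations is not enough, since an edge can have zero marginal correlation. The fast method of Zhang et al. (2018) starts by thresholding the full sample covariance matrix. The subquadratic method of Peixoto (2024) relies on a heuristic neighbor search. We know of no earlier subquadratic algorithm with a guarantee near (1.1).

We establish three results, for \(n\le d^{1/4}\) and \(s\le(n/\log d)^{1/2-\gamma}\) with \(n/\log d\) large.

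**(I)** An arbitrarily small polynomial loss in \(n/\log d\) buys a fixed saving in the exponent of \(d\). No incoherence or correlation decay is needed. The key fact is that, along a slightly overregularized path, almost all gradient entries lie far below the threshold. Correlation detection can then carry out each iteration exactly.

**(II)** When \(s=d^{\Omega(1)}\), only a constant factor is lost in spectral norm. The edges missed in (I) are weak, and they affect this norm only through their joint action. We estimate that action from randomly chosen blocks of a debiased matrix.

**(III)** When \(2\le s=d^{o(1)}\) and \(\log n\gg\sqrt{\log d}\), the polynomial loss is necessary under the Orthogonal Vectors Conjecture. This applies to estimators that tolerate an entrywise covariance perturbation of size \(n^{-1/2}\), as ours do. We do not prove it for estimators that work only in the unperturbed Gaussian model.

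The lower bound builds on the distributed PCP reductions of Abboud et al. (2017) and Rubinstein (2018). Chen (2020) used these to obtain an analogous dichotomy for maximum inner product between two sets. A covariance matrix also exposes the inner products within each set. We suppress those by the nested code method of Karthik and Manurangsi (2020). Replacing their Reed–Solomon codes by the codes of Gabidulin (1985) gives the polynomial gap needed to match (I).

**Notations:** For a vector, \(\|\cdot\|_0\) counts nonzero entries and \(\|\cdot\|_q\) is the \(\ell_q\) norm. For a matrix, \(\|A\|_2\) is the spectral norm and \(\|A\|_{\max}=\max_{ij}|A_{ij}|\). We write \(e_j\) for the coordinate vectors and \(\mathcal S_\tau\) for entrywise soft thresholding at level \(\tau\). We set \(S=X^\top X/n\) and \(\nu=n/\log d\). Throughout, \(d\) is sufficiently large, the eigenvalue bound \(\kappa\) is fixed, and \(\widetilde O\) hides logarithmic factors. Running time counts arithmetic operations, comparisons and random draws.

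Let \(\mathsf M(H,r)\) be the cost of multiplying an \(H\times r\) matrix by an \(r\times H\) matrix. We use \(\mathsf M(H,r)=H^{2+o(1)}\) for \(r\le H^{0.3}\) (Le Gall, 2012), and \(\mathsf M(H,H)=O(H^{2.373})\) (Le Gall, 2014).

## 2 Algorithm

The algorithm receives the eigenvalue bound \(\kappa\), a noise level \(\lambda\), and an inflation factor \(K\ge20\). Let \(\tau=K\lambda\). There are three components, and only the last needs to know \(s\).

(I) **Pathwise Thresholding.** We apply proximal gradient steps to the column losses \(\frac12\theta^\top S\theta-\theta_j\) of Liu and Luo (2015). The penalty decreases geometrically, as in Xiao and Zhang (2013) and Li et al. (2016). Starting from \(B_0=0\), let

\[
B_{t+1}=\mathcal S_{\tau_t}(B_t-SB_t+I),\qquad
\tau_t=\max\Big\{\tau,\Big(1-\frac1{2\kappa}\Big)^t\Big\}. \tag{2.1}
\]

We stop at \(t_*=\lceil2\kappa\log(1/\tau)\rceil\), where \(\tau_{t_*}=\tau\), and set \(B=B_{t_*}\).

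(II) **Debiasing.** Following Janková and van de Geer (2017), define

\[
D=B+B^\top-B^\top SB,\qquad
\widehat\Theta_{ij}=D_{ij}\,\mathbf 1\{|D_{ij}|\ge\tau\}. \tag{2.2}
\]

We do not need to store \(D\). Once \(XB\) is available, each entry of \(D\) costs one inner product of length \(n\).

(III) **Block Sampling.** Define the matrix of weak entries by

\[
W_{ij}=D_{ij}\mathbf 1\{5\lambda<|D_{ij}|<\tau\}.
\]

Assign each variable independently and uniformly to one of \(s\) groups, and let \(P_a\) be the coordinate projection onto group \(a\). Draw independent Bernoulli variables \(\chi_{aa'}\) with mean \(\pi=\min\{1,120K^2\log^2d/s\}\). Evaluate only the selected blocks, and set

\[
\widehat W=\frac1\pi\sum_{a,a'}\chi_{aa'}P_aWP_{a'},\qquad
\widetilde\Theta=\widehat\Theta+\frac{\widehat W+\widehat W^\top}{2}. \tag{2.3}
\]

Components (I) and (II) locate their nonzero entries with Algorithm 1. It is a version of the method of Valiant (2015) and Karppa et al. (2018), with the sign features of Charikar (2002).

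> **Algorithm 1: Listing large inner products.**
>
> **Input:** vectors \(u_1,\dots,u_d,v_1,\dots,v_d\) in the unit ball of \(\mathbb R^n\), levels \(0<b<\rho\le1\), and an integer \(p\ge1\).
>
> **Initialize:** \(r=\lceil30b^{-2p}\log d\rceil\) and \(g=\lfloor(\rho/2b)^p/(150\log d)\rfloor\). If \(g=0\), compute all inner products by one matrix product and skip Steps 1–4.
>
> 1. Pad all vectors to unit length, using one new coordinate for the \(u_i\) and another for the \(v_j\).
> 2. Draw standard Gaussian vectors \(z_{kl}\), for \(k\le r\) and \(l\le p\). Compute the features \(F(w)_k=r^{-1/2}\prod_l\operatorname{sign}\langle z_{kl},w\rangle\) of every padded vector \(w\).
> 3. Split \(\{1,\dots,d\}\) into \(\lceil d/g\rceil\) sets of size at most \(g\).
> 4. Repeat \(\lceil50\log d\rceil\) times: draw independent signs \(\epsilon_i,\epsilon'_j\), and use one matrix product to compute \(Z_{IJ}=\langle\sum_{i\in I}\epsilon_iF(u_i),\sum_{j\in J}\epsilon'_jF(v_j)\rangle\) for all pairs of sets. Flag \((I,J)\) if \(|Z_{IJ}|\ge(\rho/2)^p/2\).
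>
> **Return:** the pairs with \(|\langle u_i,v_j\rangle|\ge\rho\), found by direct evaluation in the flagged blocks, or in the full product if \(g=0\).

We use the parameters

\[
\rho=\frac{\tau}{8\kappa},\qquad b=\frac{5\lambda}{8\kappa},\qquad
m=\Big(\frac{2\kappa}{\lambda}\Big)^2,\qquad
p=\Big\lfloor\frac{\log d}{4\log m}\Big\rfloor. \tag{2.4}
\]

At step \(t\) of (I), the inputs are

\[
u_i=\frac{Xe_i}{\sqrt{8\kappa n}},\qquad
v_j=\frac{\tau}{\tau_t}\frac{XB_te_j}{\sqrt{8\kappa n}}.
\]

This call lists the entries of \(SB_t\) of magnitude at least \(\tau_t\). We evaluate (2.1) on these entries, on the diagonal, and on the support of \(B_t\). All other entries of \(B_{t+1}\) vanish.

In (II), the inputs are \(u_j=v_j=XBe_j/\sqrt{8\kappa n}\). We evaluate \(D\) on the listed entries and on the supports of \(B\) and \(B^\top\). All other entries of \(\widehat\Theta\) vanish.

## 3 Computational and Statistical Analysis

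We first state two deterministic assumptions. Define the entrywise norm

\[
\|A\|_\Theta=\max\{\|A\|_{\max},\ \|A\Theta\|_{\max},\ \|\Theta A\Theta\|_{\max}\}.
\]

**Assumption 3.1.** The symmetric matrix \(\Theta=\Sigma^{-1}\) satisfies \(I\preceq\Theta\preceq\kappa I\), and each column has at most \(s\) nonzero entries.

Any known eigenvalue bounds can be put in this form by rescaling the data.

**Assumption 3.2.** We have \(\|S-\Sigma\|_\Theta\le\lambda\), where \(\lambda\ge2\kappa/\sqrt n\).

This is the only property of the data that the computational theory uses.

### 3.1 Computational Theory

**Theorem 3.3.** Suppose Assumptions 3.1 and 3.2 hold, \(n\le d^{1/4}\), and

\[
K\ge20,\qquad 20\kappa^2K^2s\lambda\le1. \tag{3.1}
\]

With probability at least \(1-d^{-2}\) over the algorithm's random choices, Components (I) and (II) are computed exactly in time

\[
d^{2+o(1)}(10/K)^{2p}\ \le\ d^{\,2-\frac{\log(K/10)}{4\log m}+o(1)}. \tag{3.2}
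\]

Moreover, \(\|D-\Theta\|_{\max}\le5\lambda\), the support of \(\widehat\Theta\) is contained in that of \(\Theta\), and

\[
\|\widehat\Theta-\Theta\|_{\max}\le(K+5)\lambda,\qquad
\|\widehat\Theta-\Theta\|_2\le(K+5)s\lambda.
\]

The factor \(K\) affects only which entries are reported. Every reported entry has error at most \(5\lambda\), and every entry of size at least \((K+5)\lambda\) is reported. The next theorem removes \(K\) from the spectral error without a condition on the signal strength.

**Theorem 3.4.** Under the conditions of Theorem 3.3, with probability at least \(1-2d^{-2}\), Component (III) takes additional time \(d^{2+o(1)}K^2/s\). Its output is supported on the support of \(\Theta\) and satisfies

\[
\|\widetilde\Theta-\Theta\|_2\le11s\lambda.
\]

For \(K=\max\{20,\min\{s^{1/4},(20\kappa^2s\lambda)^{-1/2}\}\}\), the total time is \(d^{2+o(1)}(s^{-1/2}+s\lambda)\). This choice satisfies (3.1) whenever \(8000\kappa^2s\lambda\le1\).

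### 3.2 Statistical Theory

**Definition 3.5.** In the model \(\mathcal P(\kappa,s)\), the matrix \(\Theta\) satisfies Assumption 3.1. The rows of \(X\) are independent \(N(0,\Sigma')\), where \(\Sigma'\) is any covariance matrix with \(\|\Sigma'-\Theta^{-1}\|_\Theta\le n^{-1/2}\).

Taking \(\Sigma'=\Theta^{-1}\) gives the usual Gaussian graphical model. The allowed perturbation is of the order of one standard error per entry.

**Lemma 3.6.** There is an absolute constant \(C_0\ge2\) such that, in \(\mathcal P(\kappa,s)\) with \(n\ge\log d\), Assumption 3.2 holds for \(\lambda=C_0\kappa\sqrt{\log d/n}\) with probability at least \(1-d^{-2}\).

**Theorem 3.7.** Fix \(\gamma\in(0,1/2)\) and \(\eta\in(0,\gamma/2)\). Suppose \(n\le d^{1/4}\), \(s\le\nu^{1/2-\gamma}\), and \(\nu=n/\log d\) exceeds a constant depending on \((\kappa,\gamma,\eta)\). In \(\mathcal P(\kappa,s)\), each of the following holds with probability at least \(1-d^{-1}\).

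(i) With \(K=20\nu^\eta\), the estimator \(\widehat\Theta\) is computed in time \(d^{2-\eta/4+o(1)}\), and

\[
\|\widehat\Theta-\Theta\|_{\max}=O\big(\nu^\eta\sqrt{\log d/n}\big),\qquad
\|\widehat\Theta-\Theta\|_2=O(\nu^\eta\delta).
\]

(ii) With \(K\) as in Theorem 3.4, the estimator \(\widetilde\Theta\) is computed in time \(d^{2+o(1)}/s^{\min\{1/2,2\gamma\}}\), and

\[
\|\widetilde\Theta-\Theta\|_2=O(\delta).
\]

With a larger sample, the whole graph can be found within the time bound that Valiant (2015) obtained for a single edge.

**Proposition 3.8.** In \(\mathcal P(\kappa,s)\), suppose all nonzero entries of \(\Theta\) have magnitude at least \(\theta_{\min}\le1\), where \(s\) and \(\theta_{\min}\) are known and \(s/\theta_{\min}=d^{o(1)}\). Then \(O((s/\theta_{\min})^{200}\log d)\) observations suffice to recover the support in time \(O(d^{1.62})\), with probability at least \(1-d^{-1}\).

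## 4 Computational Lower Bound

We use the following conjecture, in the same model of computation as our algorithms. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Assumption 4.1 (Orthogonal Vectors Conjecture).** For every \(\varepsilon>0\), there is \(c\) such that no randomized algorithm with time \(O(N^{2-\varepsilon})\) and error probability at most \(1/3\) solves the following problem. Given two lists of \(N\) vectors in \(\{0,1\}^{\lceil c\log N\rceil}\), decide whether some vector in the first is orthogonal to some vector in the second.

In this section, \(n=n(d)\le d^{1/4}\) and \(s=s(d)\ge2\) are nondecreasing and computable in polylogarithmic time. An estimator may output any representation of a symmetric matrix that can be multiplied by a vector within the estimator's time bound. This includes sparse matrices.

**Theorem 4.2.** Suppose Assumption 4.1 holds. For every \(\varepsilon\in(0,1/2)\), there are \(A,\eta>0\) with the following property. If \(\delta\le\exp(-A\sqrt{\log d})\) for all large \(d\), then no estimator with running time \(O((d/s)^{2-\varepsilon})\) has spectral error at most \(\delta^{1-\eta}\) with probability at least \(2/3\) throughout \(\mathcal P(2,s)\).

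Together with Theorem 3.7, this gives a dichotomy.

**Corollary 4.3.** Suppose Assumption 4.1 holds, \(\log n/\sqrt{\log d}\to\infty\), and \(s\le\nu^{1/2-\gamma}\) for a fixed \(\gamma\in(0,1/2)\). Let \(L=L(d)\ge1\). Attaining spectral error \(O(L\delta)\) with probability at least \(2/3\) throughout \(\mathcal P(2,s)\), in time \(d^{2-\Omega(1)}\), is

- possible if \(L=n^{\Omega(1)}\) or \(s=d^{\Omega(1)}\);
- impossible if \(L=n^{o(1)}\) and \(s=d^{o(1)}\).

The perturbations in the proof are small entrywise, but need not be small in spectral norm. Whether the same lower bound holds without perturbation remains open. So does the best power of \(s\) in Theorem 3.7(ii). Our running times rely on fast matrix multiplication and are asymptotic; we make no claim about practical speed.

## A Intermediate Results of Theorem 3.3

The first lemma shows that the iterates stay sparse. It also splits each gradient into a part with small Euclidean norm and a part far below the threshold.

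**Lemma A.1.** Suppose Assumptions 3.1 and 3.2 hold, \(K\ge20\), and \(20\kappa^2s\tau\le1\). For all \(t\) and \(j\), the vector \(\Delta=(B_t-\Theta)e_j\) has at most \(36\kappa^2s\) nonzero entries outside the support of \(\Theta e_j\), and

\[
\|\Delta\|_2\le3\kappa\sqrt s\,\tau_t,\qquad \|\Delta\|_1\le\tau_t/\tau. \tag{A.1}
\]

Moreover,

\[
(SB_t-I)e_j=\Sigma\Delta+\xi,\qquad \|\xi\|_\infty\le2\tau_t/K. \tag{A.2}
\]

*Proof.* We prove the support bound and the \(\ell_2\) bound by induction. They hold at \(t=0\), since \(\tau_0=1\) and \(\|\Theta e_j\|_2\le\kappa\). If they hold at step \(t\), then

\[
\|\Delta\|_1\le\sqrt{37\kappa^2s}\,\|\Delta\|_2\le20\kappa^2s\tau_t\le\tau_t/\tau.
\]

Since \(\xi=(S-\Sigma)\Delta+(S-\Sigma)\Theta e_j\), we obtain \(\|\xi\|_\infty\le\lambda\tau_t/\tau+\lambda\le2\tau_t/K\).

Let \(w=(I-\Sigma)\Delta\), so that \(\|w\|_2\le(1-1/\kappa)\|\Delta\|_2\). The next column is \(\mathcal S_{\tau_t}(\Theta e_j+w-\xi)\), and \(\|\xi\|_\infty\le\tau_t/2\). Its error \(\Delta^+\) therefore satisfies

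\[
|\Delta_i^+|\le
\begin{cases}
|w_i|+3\tau_t/2,&\Theta_{ij}\ne0,\\
(|w_i|-\tau_t/2)_+,&\Theta_{ij}=0.
\end{cases}
\]

At most \(4\|w\|_2^2/\tau_t^2\le36\kappa^2s\) entries of the second kind are nonzero. Finally,

\[
\|\Delta^+\|_2\le\|w\|_2+\tfrac32\sqrt s\,\tau_t
\le3\kappa\sqrt s\Big(1-\frac1{2\kappa}\Big)\tau_t
\le3\kappa\sqrt s\,\tau_{t+1}.\qquad\square
\]

The next lemma shows that debiasing removes the inflation factor.

**Lemma A.2.** Under Assumptions 3.1 and 3.2 and condition (3.1), \(\|D-\Theta\|_{\max}\le5\lambda\).

*Proof.* Condition (3.1) implies the conditions of Lemma A.1. Let \(E=B-\Theta\). Expanding \(B^\top\Sigma B\) gives

\[
D-\Theta=-E^\top\Sigma E-(\Theta+E)^\top(S-\Sigma)(\Theta+E).
\]

By (A.1) and (3.1), the first term has entries of magnitude at most \(9\kappa^2s\tau^2\le\lambda\). The columns of \(E\) have \(\ell_1\) norm at most one. Hence each of the four matrices obtained by expanding the second term has entries of magnitude at most \(\lambda\). \(\square\)

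We finally analyze the listing procedure.

**Lemma A.3.** Suppose at most \(Q\) pairs satisfy \(|\langle u_i,v_j\rangle|>b\), and \(g\ge1\). With probability at least \(1-d^{-10}\), Algorithm 1 returns exactly the pairs with \(|\langle u_i,v_j\rangle|\ge\rho\), in time

\[
\widetilde O\big(\mathsf M(\lceil d/g\rceil,r)+pdrn+Qg^2n\big). \tag{A.3}
\]

*Proof.* Let \(c_{ij}=\langle F(u_i),F(v_j)\rangle\). This is an average of \(r\) independent signs. Their mean is \(\varphi(\langle u_i,v_j\rangle)^p\), where \(\varphi(x)=\arcsin(x)/\arcsin(1)\) satisfies \(|x|/2\le|\varphi(x)|\le|x|\). By Hoeffding's inequality, every \(c_{ij}\) is within \(b^p\) of its mean, except with probability \(2d^{-13}\). Condition on this event.

Suppose \(|\langle u_i,v_j\rangle|\ge\rho\). Then \(|c_{ij}|\ge(\rho/2)^p-b^p\ge(\rho/2)^p/2\), because \(g\ge1\). Let \((I,J)\) be the block containing \((i,j)\), and fix all signs except \(\epsilon_i\) and \(\epsilon'_j\). The average of \(\epsilon_i\epsilon'_jZ_{IJ}\) over their four values is \(c_{ij}\). Each repetition thus flags this block with probability at least \(1/4\), and all repetitions miss it with probability at most \(d^{-14}\).

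Now suppose all inner products in a block have magnitude at most \(b\), so that \(|c_{ij}|\le2b^p\) there. We apply Hoeffding's inequality first to the \(\epsilon'_j\) and then to the \(\epsilon_i\). This gives

\[
\Big|\sum_{j\in J}\epsilon'_jc_{ij}\Big|\le2b^p\sqrt{30g\log d},\qquad
|Z_{IJ}|\le60gb^p\log d<\tfrac12(\rho/2)^p.
\]

Each application fails with probability at most \(2d^{-15}\), and there are \(O(d^2\log d)\) applications. Outside these events, at most \(Q\) blocks are flagged.

The three terms in (A.3) account for the matrix products, the features and their sums, and the flagged blocks. \(\square\)

## B Proof of Theorem 3.3

**Part 1: Accuracy.** Lemma A.2 gives the bound on \(D\). Since \(\tau>5\lambda\), no zero entry of \(\Theta\) is reported. An unreported entry has magnitude less than \(\tau+5\lambda\). The matrix \(\widehat\Theta-\Theta\) is symmetric and has at most \(s\) nonzero entries per row, which gives the spectral bound.

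**Part 2: Validity of the calls.** We have \(S_{ii}\le2\) and \((\Theta S\Theta)_{jj}\le2\kappa\). By (A.1),

\[
\|XB_te_j\|_2/\sqrt n\le\sqrt{2\kappa}+\sqrt2\,\tau_t/\tau\le\sqrt{8\kappa}\,\tau_t/\tau.
\]

All inputs to Algorithm 1 therefore lie in the unit ball.

In Component (I), an inner product exceeds \(b\) in magnitude exactly when \(|(SB_t)_{ij}|>5\tau_t/K\). For \(i\ne j\), (A.2) then forces \(|(\Sigma\Delta)_i|>3\tau_t/K\). Since \(\|\Sigma\Delta\|_2\le3\kappa\sqrt s\,\tau_t\), this happens for at most \(\kappa^2sK^2\) indices in each column.

In Component (II), Lemma A.2 gives \(|(B^\top SB)_{ij}|\le5\lambda\) outside the supports of \(B\), \(B^\top\) and \(\Theta\). These supports contain at most \(75\kappa^2sd\) entries in total. Every call thus satisfies the hypothesis of Lemma A.3 on the number of large pairs, with

\[
Q=2\kappa^2sK^2d. \tag{B.1}
\]

There are \(O(\log d)\) calls, so all succeed with probability at least \(1-d^{-2}\).

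**Part 3: Running time.** We have \(b^{-2}\le m\le n\le d^{1/4}\). Hence

\[
p\ge1,\qquad p\ge\frac{\log d}{8\log m},\qquad r=\widetilde O(d^{1/4}).
\]

Condition (3.1) gives \(K^2\le1/\lambda\le\sqrt m\). It follows that \(g^2\le m^{p/2}\le d^{1/8}\) and \(Q\le d/\lambda\le d^{9/8}\). The last two terms of (A.3) are therefore \(\widetilde O(d^{3/2})\). The same bound covers forming \(XB_t\) and evaluating the updates, which cost \(O((sd+Q)n)\) per call.

Note that \(\rho/(2b)=K/10\). If \(g\ge1\), then \(r\le(d/g)^{0.3}\) and \(g\ge(K/10)^p/(300\log d)\). The matrix products then cost \(d^{2+o(1)}(10/K)^{2p}\). If \(g=0\), then \((K/10)^p<150\log d\), and the direct cost \(\mathsf M(d,n)=d^{2+o(1)}\) obeys the same bound. Since \((K/10)^{2p}\le d^{1/8}\), this bound dominates the other costs. The lower bound on \(p\) gives the inequality in (3.2). \(\square\)

## C Proof of Theorem 3.4

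The argument is a block version of the entry sampling of Achlioptas and McSherry (2007). Sampling whole blocks keeps fast matrix multiplication available.

**Part 1: Accuracy.** The matrix \(\widehat\Theta+W\) retains exactly the entries of \(D\) of magnitude above \(5\lambda\). By Lemma A.2, it is supported on the support of \(\Theta\), and its entrywise error is at most \(10\lambda\). Thus

\[
\|\widehat\Theta+W-\Theta\|_2\le10s\lambda.
\]

It remains to show \(\|\widehat W-W\|_2\le s\lambda\). This is immediate if \(\pi=1\), so assume \(\pi<1\).

Let \(h=10\log d\). By binomial tail bounds, with probability at least \(1-d^{-10}\), every group has at most \(2d/s\) variables and meets the support of each column of \(\Theta\) in at most \(h\) indices. Condition on such a partition.

The squared spectral norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Since \(\|W\|_{\max}\le\tau\),

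\[
\|P_aWP_{a'}\|_2\le h\tau,\qquad \|P_aW\|_2^2\le sh\tau^2.
\]

The matrices \(Y_{aa'}=(\chi_{aa'}/\pi-1)P_aWP_{a'}\) are independent and centered, and their sum is \(\widehat W-W\). Their norms are at most \(R=h\tau/\pi\). Moreover,

\[
\Big\|\sum_{a,a'}\mathbb E\,Y_{aa'}Y_{aa'}^\top\Big\|_2
\le\frac1\pi\Big\|\sum_aP_aW^2P_a\Big\|_2
\le V:=\frac{sh\tau^2}{\pi},
\]

because \(\sum_aP_aW^2P_a\) is block diagonal. The same bound holds with \(Y_{aa'}^\top Y_{aa'}\). The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that

\[
\mathbb P(\|\widehat W-W\|_2\ge x)\le2d\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big).
\]

At \(x=s\lambda=s\tau/K\), the right side is at most \(2d\exp(-\pi s/(3K^2h))=2d^{-3}\). Symmetrization does not increase the error.

**Part 2: Running time.** By a Chernoff bound, at most \(2\pi s^2\) blocks are selected, except with probability \(d^{-10}\). Since \(s\le1/\lambda\le d^{1/8}\), we have \(n\le(d/s)^{0.3}\). Each selected block of \((XB)^\top(XB)\) therefore costs \((d/s)^{2+o(1)}\). The total is \(d^{2+o(1)}K^2/s\).

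Since \(p\ge1\), all three components together cost \(d^{2+o(1)}(K^{-2}+K^2/s)\). The stated choice of \(K\) makes the expression in parentheses \(O(s^{-1/2}+s\lambda)\). \(\square\)

## D Proofs of the Statistical Results

### D.1 Proof of Lemma 3.6

For \(x\sim N(0,\Sigma')\), every coordinate of \(x\) and of \(\Theta x\) has variance at most \(2\kappa\). Each entry in the definition of \(\|S-\Sigma'\|_\Theta\) is an average of \(n\) independent centered products of two such coordinates. These products have subexponential norm \(O(\kappa)\). Bernstein's inequality and a union bound over \(3d^2\) entries give \(\|S-\Sigma'\|_\Theta=O(\kappa\sqrt{\log d/n})\) with the stated probability. Adding \(\|\Sigma'-\Sigma\|_\Theta\le n^{-1/2}\) finishes the proof. \(\square\)

### D.2 Proof of Theorem 3.7

Take \(\lambda=C_0\kappa/\sqrt\nu\), so that \(m\le\nu\). For (i), we have \(K^2s\lambda=O(\nu^{2\eta-\gamma})\), so (3.1) holds for large \(\nu\). Also \(\log(K/10)/\log m\ge\eta\). Theorem 3.3 gives the claim.

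For (ii), we have \(s\lambda=O(\nu^{-\gamma})\) and \(\nu^{-\gamma}\le s^{-2\gamma}\). Theorem 3.4 gives the claim. \(\square\)

### D.3 Proof of Proposition 3.8

Set \(\tau=\theta_{\min}/(20\kappa^2s)\). Choose \(\lambda\) so that the levels in (2.4) satisfy \(b=(\rho/2)^{100}\). By Lemma 3.6, Assumption 3.2 holds with probability at least \(1-d^{-2}\) for

\[
n=\lceil C_0^2\kappa^2\lambda^{-2}\log d\rceil=O\big((s/\theta_{\min})^{200}\log d\big).
\]

Run Component (I) only. Lemma A.1 gives \(\|B-\Theta\|_{\max}<\theta_{\min}/2\), so thresholding \(B\) at \(\theta_{\min}/2\) recovers the support.

In place of the value in (2.4), take the largest \(p\) with \(b^{-2p}\le d^{0.618}\). Since \(1/b=d^{o(1)}\) and \(\rho/(2b)=b^{-0.99}\), we get \(r=d^{0.618+o(1)}\) and \(g=d^{0.30591+o(1)}\). For Component (I), the proof of (B.1) uses only Lemma A.1, so \(Q=d^{1+o(1)}\). Splitting the matrix product into square products gives

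\[
\mathsf M(\lceil d/g\rceil,r)=O\big((d/(gr))^2r^{2.373}\big)=O(d^{1.619}).
\]

The other terms in (A.3) are at most \(d^{1.618+o(1)}\). \(\square\)

## E Intermediate Results of Theorem 4.2

We use the following communication protocol.

**Lemma E.1 (Rubinstein, 2018, Theorem 3.1).** For \(2\le T\le U\), there is a computationally efficient protocol for disjointness of two subsets of a universe of size \(U\), held by Alice and Bob. Merlin sends Alice \(O(U\log T/T)\) bits. Alice and Bob then toss \(O(\log U)\) shared coins, and Bob sends Alice \(O(T\log T)\) bits. If the sets are disjoint, some message of Merlin makes Alice always accept. Otherwise, she accepts with probability at most \(1/2\) for every message.

The next lemma turns an orthogonal pair into the only large inner product in a single collection of vectors.

**Lemma E.2.** Fix \(c>0\) and \(\zeta\in(0,1)\), and write \(\sigma=\sqrt{\log N}\). There are a constant \(A_0\ge1\) and a randomized algorithm with running time \(N^{1+o(1)}\) such that the following holds for large \(N\). From an instance of the problem in Assumption 4.1, the algorithm produces \(2N\) vectors of norm at most one, in dimension at most \(e^{A_0\sigma}\). It also produces levels

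\[
\rho_0\ge e^{-A_0\sigma},\qquad b_0\le\rho_0e^{-\sigma/A_0}.
\]

(a) If there is no orthogonal pair, then with probability at least \(1-N^{-3}\), all inner products between distinct output vectors have magnitude at most \(b_0\).

(b) If there is an orthogonal pair, then with probability at least \(N^{-\zeta}\), one such inner product is at least \(\rho_0\) and all the others have magnitude at most \(b_0\).

*Proof.* **Step 1: Isolation.** This step follows the idea of Valiant and Vazirani (1986). Choose two sampling rates independently and uniformly from \(\{2^{-1},\dots,2^{-\lceil\log_2N\rceil-1}\}\). Subsample the two lists at these rates. Discarded items will receive the zero vector.

For a set of size \(M\in[1,N]\), some available rate lies in \([1/(4M),1/(2M)]\). At that rate, exactly one element survives with probability at least \(1/8\). Apply this first to the items in the first list that have an orthogonal partner, and then to the partners of the survivor. If an orthogonal pair exists, exactly one survives with probability \(\Omega(\log^{-2}N)\).

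**Step 2: A gap between the lists.** Choose a constant \(T\) in Lemma E.1 so that Merlin has at most \(N^{\zeta/3}\) messages, and pick one uniformly. Let the constant \(\beta\) be the length of Bob's message. Set

\[
k=\Big\lfloor\sqrt{\zeta\log_2N/12}\Big\rfloor,\qquad
\ell=\lceil(\log_2N)/k\rceil,\qquad
R=\lfloor k/(\beta+1)\rfloor.
\]

All three are of order \(\sigma\), and \(\ell\ge2k\).

Repeat the protocol \(R\) times with the same message from Merlin, accepting only if every repetition accepts. Let \(\mathcal W\) be the set of coin sequences. For \(\omega\in\mathcal W\) and \(z\in\{0,1\}^{\beta R}\), define

\[
x_i(\omega,z)=\frac{\mathbf 1\{\text{Alice with item }i\text{ accepts }(\omega,z)\}}{\sqrt{|\mathcal W|2^{\beta R}}},
\]

\[
y_j(\omega,z)=\frac{\mathbf 1\{\text{Bob with item }j\text{ sends }z\text{ on coins }\omega\}}{\sqrt{|\mathcal W|}}.
\]

These vectors have norm at most one. Their inner product \(\langle x_i,y_j\rangle\) equals \(2^{-\beta R/2}\) times the acceptance probability. That probability is at most \(2^{-R}\) for a nonorthogonal pair. For a given orthogonal pair, it equals one with probability at least \(N^{-\zeta/3}\) over Merlin's message.

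**Step 3: A gap within each list.** Let \(\mathbb F\) be the field with \(2^\ell\) elements. For a polynomial \(f\) over \(\mathbb F\), let \(\phi(f)\) be \(2^{-\ell/2}\) times the indicator vector of its graph in \(\mathbb F^2\). Then

\[
\langle\phi(f),\phi(f')\rangle=2^{-\ell}\,|\{z\in\mathbb F:f(z)=f'(z)\}|.
\]

Since \(2^{\ell k}\ge N\), we can choose distinct polynomials \(f_1,\dots,f_N\) of the form \(\sum_{a=0}^{k-1}c_az^{2^a}\). Draw

\[
f_0(z)=z^{2^{2k}}+\sum_{a=0}^{2k-1}c_az^{2^a}
\]

with independent uniform coefficients. Assign \(\phi(f_i)\) to item \(i\) of the first list, and \(\phi(f_j+f_0)\) to item \(j\) of the second. By counting roots, inner products within a list are at most \(2^{k-\ell}\). Those between the lists are at most \(2^{2k-\ell}\).

For fixed \((i,j)\), the polynomial \(f_0+f_j-f_i\) has the same law as \(f_0\). We count subspace polynomials as in Ben-Sasson et al. (2010). For each \(\mathbb F_2\)-subspace \(V\subseteq\mathbb F\) of dimension \(2k\), the polynomial \(\prod_{v\in V}(z-v)\) has the form of \(f_0\) and has \(2^{2k}\) roots. There are at least \(2^{2k(\ell-2k)}\) such subspaces, and \(f_0\) takes \(2^{2k\ell}\) values. The pair \((i,j)\) therefore attains the inner product \(2^{2k-\ell}\) with probability at least \(2^{-4k^2}\ge N^{-\zeta/3}\).

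**Step 4: Combination.** Give the surviving items the vectors \(x_i\otimes\phi(f_i)\) and \(y_j\otimes\phi(f_j+f_0)\). Let

\[
\rho_1=2^{2k-\ell-\beta R/2},\qquad b_0=2^{-R}\rho_1.
\]

A nonorthogonal pair from different lists has inner product in \([0,b_0]\). A pair from the same list has inner product in \([0,2^{k-\ell}]\), and \(2^{k-\ell}\le b_0\) because \(R(1+\beta/2)\le k\). If the instance has an orthogonal pair, then with probability \(\Omega(N^{-2\zeta/3}\log^{-2}N)\), exactly one survives and its inner product is \(\rho_1\).

These vectors have dimension \(\exp(O(\sigma\log\sigma))=N^{o(1)}\). Apply a Gaussian Johnson–Lindenstrauss projection to dimension \(O(b_0^{-2}\log N)=e^{O(\sigma)}\). With probability at least \(1-N^{-3}\), it changes every inner product and squared norm by at most \(b_0\). Finally, divide all vectors by \(\sqrt2\). Claims (a) and (b) follow with \(\rho_0=\rho_1/4\). The bounds on \(\rho_0\) and \(b_0\) hold for a large constant \(A_0\), since \(k,\ell,R\) are of order \(\sigma\). \(\square\)

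## F Proofs of Theorem 4.2 and Corollary 4.3

### F.1 Proof of Theorem 4.2

Take \(c\) from Assumption 4.1 with \(\varepsilon/3\) in place of \(\varepsilon\). Take \(A_0\) from Lemma E.2 with \(\zeta=\varepsilon/2\). Set \(A=2A_0\) and \(\eta=1/(8A_0^2)\), and suppose the estimator exists.

Given an instance of large size \(N\), let \(d\) be the smallest dimension with \(d/s(d)\ge N\). Since \(s\) is nondecreasing, \(d/s<N+1\). Since \(\delta\le1\), we have \(s\le d^{1/8}\) and hence \(d=O(N^{8/7})\).

**Step 1: Amplification.** Apply Lemma E.2, and take tensor powers of order

\[
p_0=\Big\lfloor\frac{\log(1/\delta)}{2A_0\sigma}\Big\rfloor\ge1.
\]

Call the resulting vectors \(w_1,\dots,w_{2N}\), and let \(G\) be their Gram matrix. Their dimension is at most \(\delta^{-1/2}\le n^{1/4}\). Since \(p_0\ge\log(1/\delta)/(4A_0\sigma)\),

\[
\rho_0^{p_0}\ge\delta^{1/2},\qquad (b_0/\rho_0)^{p_0}\le\delta^{2\eta}. \tag{F.1}
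\]

Set \(\alpha=9\delta^{1-\eta}/\rho_0^{p_0}\). Then \(\alpha\le1/2\) for large \(d\).

**Step 2: The observations.** Let \(q=\lfloor s/2\rfloor\), and let \(J\) be the \(q\times q\) projection matrix with all entries \(1/q\). Generate each observation from independent standard Gaussian vectors \(z,z'\) by

\[
x_{(i,a)}=\frac{z'_{(i,a)}+\sqrt{\alpha/q}\,\langle w_i,z\rangle}{\sqrt2},
\qquad i\le2N,\quad a\le q.
\]

This uses \(2Nq\le d\) coordinates. The remaining coordinates are independent \(N(0,1/2)\), and we omit them from the formulas. The covariance is

\[
\Sigma'=\tfrac12(I+\alpha G\otimes J).
\]

Generating \(n\) observations costs \(O(dn^{5/4})=O(d^{21/16})=O(N^{3/2})\).

**Step 3: Membership in the model.** Suppose the event in (a) or (b) of Lemma E.2 occurs. Let \(\Gamma\) retain the diagonal of \(G\) and, in case (b), the two entries of the exceptional pair. Then \(\Gamma\) is block diagonal with blocks of size at most two, and \(0\preceq\Gamma\preceq2I\). Define

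\[
\Sigma=\tfrac12(I+\alpha\Gamma\otimes J),\qquad
\Lambda=I-(I+\alpha\Gamma)^{-1},\qquad
\Theta=\Sigma^{-1}=2(I-\Lambda\otimes J).
\]

We have \(I\preceq\Theta\preceq2I\), and each column of \(\Theta\) has at most \(2q\le s\) nonzero entries. Since \(\|\Lambda\|_2\le1/2\), each column has \(\ell_1\) norm at most four. Using \(q\ge s/3\) and (F.1),

\[
\|\Sigma'-\Sigma\|_\Theta
\le16\cdot\frac{\alpha b_0^{p_0}}{2q}
\le\frac{216\,\delta^{1+\eta}}{s}
=\frac{216\,\delta^\eta\sqrt{\log d}}{\sqrt n}
\le\frac1{\sqrt n}
\]

for large \(d\). The observations therefore come from \(\mathcal P(2,s)\) with target \(\Theta\).

**Step 4: The decision.** Let \(\Theta_0\) be the matrix obtained by taking \(\Gamma=\operatorname{diag}(G)\). It is sparse and can be computed directly. In case (a), \(\Theta=\Theta_0\). In case (b), let \((i,j)\) be the exceptional pair. Inverting its \(2\times2\) block gives

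\[
\|\Theta-\Theta_0\|_2\ge2|\Lambda_{ij}|
\ge\frac{2\alpha G_{ij}}{(1+\alpha)^2}\ge8\delta^{1-\eta}.
\]

Let \(H\) be the estimator's output minus \(\Theta_0\). When the estimator succeeds, \(\|H\|_2\le\delta^{1-\eta}\) in case (a), and \(\|H\|_2\ge7\delta^{1-\eta}\) in case (b).

For a uniform unit vector \(v\) and \(t=\lceil10\log d\rceil\), the quantity \(\|H^tv\|_2^{1/t}\) lies in \([\|H\|_2/2,\|H\|_2]\) with probability \(1-o(1)\). Comparing it with \(2\delta^{1-\eta}\) distinguishes the two cases with probability at least \(0.6\). A majority vote over \(O(\log N)\) fresh data sets reduces the error probability to \(N^{-2}\). Every run is stopped at its time limit.

Repeat the whole construction \(\lceil2N^\zeta\rceil\) times, and accept if any repetition reports case (b). If there is no orthogonal pair, we accept with probability \(o(1)\). If there is one, we accept with probability at least \(1-e^{-2}-o(1)\). The total time is

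\[
\widetilde O\big(N^{\varepsilon/2}(N^{2-\varepsilon}+N^{3/2})\big)=O(N^{2-\varepsilon/3}),
\]

which contradicts the choice of \(c\). \(\square\)

### F.2 Proof of Corollary 4.3

The positive statement follows from the two parts of Theorem 3.7.

For the negative statement, we have \(\delta\le\nu^{-\gamma}=n^{-\gamma+o(1)}\). Hence, for all fixed \(A,\eta>0\), we eventually have \(\delta\le e^{-A\sqrt{\log d}}\), and \(L\delta=o(\delta^{1-\eta})\). Since \(s=d^{o(1)}\), any running time \(d^{2-\Omega(1)}\) is \(O((d/s)^{2-\varepsilon})\) for some \(\varepsilon\in(0,1/2)\). Theorem 4.2 now applies. \(\square\)
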